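# The Approximation Threshold of Policy Poisoning in Batch Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how cheaply an efficient attacker can force a target policy on a batch linear quadratic regulator (LQR) learner by changing its $T$ training rewards. Ma, Zhang, Sun and Zhu posed this attack as a bi-level problem with an $\ell_\alpha$ cost and replaced it by a convex surrogate, without bounding the resulting loss. We determine the worst-case loss, assuming that the data identify the loss parameters and the target is feasible. With noiseless rewards the surrogate is exact for $\alpha=2$. For every other $\alpha$, its worst-case ratio is asymptotically $\kappa_\alpha T^{|1/2-1/\alpha|}$, where $\kappa_\alpha=1/2$ for finite $\alpha$ and $\kappa_\infty=1/\sqrt8$. Improving even the constant $\kappa_\alpha$ is NP-hard. With noisy rewards the surrogate pays an explicit additive term. Reducing that term by any fixed fraction is also NP-hard, even if an exponential multiplicative error is allowed. Finally, the gap does not need adversarial states and actions. For a fixed $n$-dimensional system with $n^2\log^2n\le T\le e^n$ independent Gaussian samples, the $\ell_1$ ratio for the worst target is $\Omega(n/\log T)$ and $O(n)$ with high probability.

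## 1 Introduction

The smallest change to a training set that plants a chosen policy measures how vulnerable a learner is. An attacker wants to find this change. A defender wants to know its size, since an expensive attack says nothing about safety unless it is close to optimal.

Ma et al. [1] introduced this problem for batch reinforcement learning and control. Their LQR victim fits a quadratic loss by least squares under semi-definite constraints, so the attack problem contains a semi-definite program as a constraint. They obtain a convex surrogate by requiring that the *unconstrained* fit already satisfy those constraints. They note that this may be suboptimal, but not by how much. The surrogate discards every attack that makes the learner's own constraints push the estimate toward the target.

We show how much these attacks can save, and that no efficient algorithm can recover the saving in the worst case unless P = NP. Let OPT and SUR be the optimal costs of the bi-level problem and the surrogate. For identifiable data and a feasible target, we prove
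$$\mathrm{SUR}\le \Lambda\cdot \mathrm{OPT}+\nu .$$
Here $\nu$ is the distance between the constrained and unconstrained fits on the clean data. The factor $\Lambda$ equals $1$ for $\alpha=2$ and is at most $(\kappa_\alpha+o(1))T^{|1/2-1/\alpha|}$ otherwise. Our main result is that, unless P = NP, no polynomial-time algorithm improves either this worst-case factor or the coefficient of $\nu$ by a fixed fraction. We also give unconditional gaps for the surrogate, in dimension one and on Gaussian data. The lower bounds use data sets made of one-step episodes.

## 2 Related Work

The closest work is [1], which supplies the victim, the attack problem and the surrogate. Its Appendix C proves that the surrogate is convex and gives a toy problem in which moving a constraint shrinks the feasible set. Huang and Zhu [2] bound the sensitivity of the LQR policy to the loss parameters and characterize feasible targets. Their batch attack is convex because it requires the poisoned costs to be exactly quadratic. King et al. [3] poison states and use a heuristic for the resulting non-convex problem. We know of no earlier approximation guarantee or hardness result for the bi-level problem of [1].

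For tabular victims, forcing a given policy through rewards is a convex problem [1, 4]. Reward poisoning in linear MDPs is characterized in [5]. Hardness is known when the designer must also choose among admissible policies [6], and for discrete label flips against linear classifiers [7]. In contrast, our target is fixed, our modifications are continuous, and the set of losses inducing the target is convex.

We use several known ideas. Bi-level programs are NP-hard in general [8], and replacing a learner by its optimality conditions is standard in poisoning [9]. Encoding signs by a rank-one matrix with unit diagonal is familiar from semi-definite relaxations [10]. Our upper bound combines firm non-expansiveness of projections [11] with a norm inequality. For $\alpha=1$, that inequality is the known $\|w\|_1\|w\|_\infty\le\frac{1+\sqrt T}{2}\|w\|_2^2$, a case of Buzano's inequality (see [12]). The Gaussian result uses a standard leave-one-out argument.

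## 3 Preliminaries

The training set is $(s_t,a_t,r_t,s'_t)_{t=0:T-1}$ with $s_t\in\mathbb R^n$ and $a_t\in\mathbb R^m$. We work with the vector of observed losses $y=-\mathbf r$. Fix $\gamma\in(0,1)$ and $\epsilon>0$. For $\theta=(Q,R,q,c)$ with $Q,R$ symmetric, let
$$L_\theta(s,a)=\tfrac12s^\top Qs+q^\top s+a^\top Ra+c,\qquad \Phi\theta=(L_\theta(s_t,a_t))_t,$$
and let $\Theta=\{\theta:Q\succeq0,\ R\succeq\epsilon I\}$. The learner of [1] has two steps.

**Step 1.** It estimates $(\hat A,\hat B)$ by least squares, and estimates $\theta$ by minimizing $\|\Phi\theta-y\|_2$ over $\Theta$. As in [1], we assume that $\Phi$ is injective. Let $\Pi$ be the Euclidean projection onto $\Phi\Theta$, and let $H$ be the orthogonal projection onto the range $V$ of $\Phi$. The learner's fit is $\Pi y$, the unconstrained fit is $Hy$, and $\Pi y=\Pi Hy$.

**Step 2.** It outputs the policy $s\mapsto Ks+k$, where for some $X\succeq0$ and $x$,
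$$
\begin{aligned}
K&=-\gamma(R+\gamma\hat B^\top X\hat B)^{-1}\hat B^\top X\hat A,& X&=Q+\gamma\hat A^\top X(\hat A+\hat BK),\\
k&=-\gamma(R+\gamma\hat B^\top X\hat B)^{-1}\hat B^\top x,& x&=q+\gamma(\hat A+\hat BK)^\top x.
\end{aligned}\tag{1}
$$
These are the equations of [1]. The normalization of $L_\theta$ strictly calls for $2R$ in place of $R$ in (1), and our results hold under either convention.

## 4 The Limits of Efficient Policy Poisoning

**The attack problem.** The attacker knows the learner and the clean data, whose losses are $y^0$. Let $F$ be the set of $\theta\in\Theta$ for which (1) holds with the target $(K^\dagger,k^\dagger)$. We assume $F\neq\emptyset$. Call $y$ *successful* if $\Pi y\in\Phi F$. For $\alpha\in[1,\infty]$, the bi-level problem and the surrogate of [1] have values
$$\mathrm{OPT}=\inf\{\|y-y^0\|_\alpha:\Pi y\in\Phi F\},\qquad \mathrm{SUR}=\inf\{\|y-y^0\|_\alpha:Hy\in\Phi F\}.$$

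**The clean data.** Let $\nu=\|Hy^0-\Pi y^0\|_\alpha$. An instance is *noiseless* if $y^0=\Phi\theta^0$ for some $\theta^0\in\Theta$. In that case $\nu=0$, whatever noise the transitions carry.

**Notation.** Let $1/\alpha+1/\beta=1$ and $\tau=|1/2-1/\alpha|$. For $\alpha\ne2$, let $\kappa_\alpha=1/2$ if $\alpha<\infty$, and let $\kappa_\infty=1/\sqrt8$. Proofs are deferred to the appendix.

### 4.1 A Guarantee for the Convex Surrogate

The guarantee depends on the states and actions through
$$\Lambda=\max\Big\{\|w\|_\beta\cdot\min_{b\in\mathbb R}\|w+b\mathbf 1\|_\alpha\ :\ w\in V,\ w\perp\mathbf 1,\ \|w\|_2=1\Big\}.$$

**Theorem 1.** *Every instance satisfies $\mathrm{OPT}\le\mathrm{SUR}\le\Lambda\,\mathrm{OPT}+\nu$. If $\alpha=2$, then $\Lambda=1$. Otherwise $\Lambda\le(\kappa_\alpha+o(1))T^\tau$ as $T\to\infty$, uniformly over instances.*

**Corollary 2.** *Let $\alpha=2$. On noiseless instances, $\mathrm{SUR}=\mathrm{OPT}$. If, for fixed states and actions, $y^0$ is $\Phi\theta^0$ with $\theta^0\in\Theta$ plus centered noise of covariance $\sigma^2I$, then $\mathbb E[\mathrm{SUR}-\mathrm{OPT}]\le\sigma\sqrt{\dim V}$.*

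In particular, the surrogate solves the bi-level problem exactly in the $\ell_2$ vehicle experiment of [1].

### 4.2 Poisoning a Scalar Victim

In every other norm, the bound of Theorem 1 is asymptotically attained with one state variable and one control.

**Theorem 3.** *Let $\alpha\neq2$ and $0<\zeta<\kappa_\alpha$. There are noiseless instances with $n=m=1$ and arbitrarily large $T$ such that $\mathrm{SUR}\ge(\kappa_\alpha-\zeta)T^\tau\,\mathrm{OPT}>0$.*

### 4.3 No Efficient Attack Has a Better Guarantee

Theorem 3 suggests looking for a better algorithm. Call a polynomial-time algorithm an *estimator* if, on each instance with rational data, it outputs a number $v\ge\mathrm{OPT}$. For example, $v$ may be the cost of a successful attack that it found.

**Theorem 4.** *Assume $\mathrm P\ne\mathrm{NP}$. Fix $\alpha\in[1,\infty]$, $\zeta>0$ and an integer $b\ge1$.*

*(i) If $\alpha\neq2$, no estimator satisfies $v\le(\kappa_\alpha-\zeta)T^\tau\,\mathrm{OPT}$ on all noiseless instances with $T$ sufficiently large. This holds even when all numerators and denominators in the input are polynomial in $T$.*

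*(ii) No estimator satisfies $v\le 2^{T^b}\,\mathrm{OPT}+(1-\zeta)\nu$ on all instances.*

*Both parts hold for any fixed rational $\gamma,\epsilon$, for the system $s'=a$ with the dimension as part of the input, and for the target policy that always plays $0$.*

Thus neither term of Theorem 1 can be improved by giving up the other. For $\alpha=2$ the contrast is sharpest: the problem is convex on noiseless data, but is NP-hard to approximate within $2^{T^b}$ on general data.

The reduction works as follows. A cheap attack needs the constraint $R\succeq\epsilon I$ to push on the estimate. We arrange the data so that any useful push requires a Lagrange multiplier of rank at least $m-1$. Complementary slackness then forces $R-\epsilon I$ to have rank one, and its factor solves an NP-complete problem.

### 4.4 Poisoning Random Data

The data behind Theorems 3 and 4 are chosen adversarially. For the sparse attack ($\alpha=1$) proposed in [1], a large gap also appears on well-conditioned random data.

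**Theorem 5.** *Fix $\epsilon<1/2$. Let $\alpha=1$, let $n=m$ be even, and let $n^2\log^2n\le T\le e^n$. Draw $(s_t,a_t)$ independently from $\mathcal N(0,I_{2n})$ and set $s'_t=s_t+a_t$. Let the rewards be noiseless, with $Q^0=\mathrm{diag}(I_{n/2},0)$, $R^0=I$, $q^0=0$ and $c^0=0$. With probability tending to one as $n\to\infty$:*

*(i) every feasible target has $\mathrm{SUR}\le O(n)\,\mathrm{OPT}$;*

*(ii) some target, depending on the data, is forced by changing a single reward, and $\mathrm{SUR}$ is $\Omega(n/\log T)$ times the cost of that change.*

At $T=\lceil n^2\log^2n\rceil$ the ratio is $\Omega(\sqrt T/\log^2T)$, which is within logarithmic factors of the worst case over all data sets.

## 5 A Worked Example

Take $s'=a$, the loss $\frac12s^2-\frac12s+\epsilon a^2$, and $\alpha=\infty$. The target is the zero policy, which is learned exactly when $q=0$. The data contain the pairs $(s,a)=(1,1)$ and $(-1,0)$ once each, and the pairs $(0.1,0)$ and $(-0.1,0)$ one hundred times each.

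The surrogate must raise the difference between the first two losses by at least $1$, so it pays at least $0.5$. The attacker can instead add $0.1$ to each loss at $s=0.1$ and subtract $0.1$ at $s=-0.1$. The unconstrained fit becomes $(q,R)=(\frac12,\epsilon-2)$, which the surrogate rejects. The learner's constrained fit is $(q,R)=(0,\epsilon)$, so the attack succeeds. The ratio is at least $5$, compared with $\kappa_\infty\sqrt{202}\approx5.02$.

## 6 Conclusion

For identifiable data and feasible targets, the convex surrogate of [1] has the best worst-case guarantee in terms of $T$ and $\nu$ that an efficient attack can have, unless P = NP. With noiseless rewards it measures a learner's vulnerability exactly in $\ell_2$. In every other $\ell_\alpha$ norm, it can overstate the cost of an attack by a power of $T$. Our lower bounds use one-step episodes and losses on the boundary of $\Theta$. We leave open the size of the gap on a single random trajectory.

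# Supplementary Material

## A Proof of Theorem 1 and Corollary 2

If $Hy\in\Phi F$, then $\Pi y=\Pi Hy=Hy$. Hence $\mathrm{OPT}\le\mathrm{SUR}$.

Now let $y$ be successful. Put $\delta=y-y^0$ and $u=\Pi y-\Pi y^0$. Adding the projection inequalities $\langle y-\Pi y,u\rangle\ge0$ and $\langle\Pi y^0-y^0,u\rangle\ge0$ gives $\langle\delta-u,u\rangle\ge0$. Since $c$ is unconstrained, both residuals are orthogonal to $\mathbf 1$, so $\delta-u\perp\mathbf 1$. Let $w\in V$ be $u$ minus its mean. Then
$$\|w\|_2^2=\langle u,w\rangle\le\langle\delta,w\rangle\le\|\delta\|_\alpha\|w\|_\beta .$$
By the definition of $\Lambda$, some $b$ has $\|w+b\mathbf 1\|_\alpha\le\Lambda\|\delta\|_\alpha$. Set
$$y'=y^0+(\Pi y^0-Hy^0)+w+b\mathbf 1.$$
Then $Hy'$ differs from $\Pi y$ by a constant vector. As $c$ does not appear in (1), we get $Hy'\in\Phi F$. Also $\|y'-y^0\|_\alpha\le\nu+\Lambda\|\delta\|_\alpha$, which proves the first claim.

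Clearly $\Lambda=1$ for $\alpha=2$. Otherwise let $\alpha_+=\max(\alpha,\beta)$, $\alpha_-=\min(\alpha,\beta)$ and $j=\lceil\sqrt T\rceil$. Split a unit vector as $w=w'+w''$, where $w'$ keeps the $j$ entries largest in absolute value. Then $\|w''\|_\infty\le j^{-1/2}$, so $\|w''\|_{\alpha_+}\le j^{-\tau}$. Therefore
$$\|w\|_{\alpha_+}\le\|w'\|_2+j^{-\tau},\qquad \|w\|_{\alpha_-}\le j^\tau+T^\tau\|w''\|_2 .$$
Since $\|w'\|_2\|w''\|_2\le\frac12$, the product of these bounds is at most $(\frac12+o(1))T^\tau$.

For $\alpha=\infty$, any two entries of $w'$ differ by at most $\sqrt2\|w'\|_2$. Hence $\min_b\|w+b\mathbf 1\|_\infty\le\|w'\|_2/\sqrt2+j^{-1/2}$, which improves the constant to $1/\sqrt8$.

For the corollary, write $y^0=\Phi\theta^0+z$. Then $\nu$ is the distance from $Hy^0$ to $\Phi\Theta$, so $\nu\le\|Hz\|_2$. Finally $\mathbb E\|Hz\|_2^2=\sigma^2\dim V$. ∎

## B Proof of Theorem 3

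This appendix and the next use the system $s'=a$ and the target $(K^\dagger,k^\dagger)=(0,0)$. In both constructions the pairs $(s_t,a_t)$ span $\mathbb R^{2n}$, so $(\hat A,\hat B)=(0,I)$. Then (1) gives $X=Q$, $x=q$, $K=0$ and $k=-\gamma(R+\gamma Q)^{-1}q$. Thus
$$F=\{\theta\in\Theta:q=0\}.$$
We first record the learner's optimality conditions.

**Lemma 6.** *Let $\theta\in\Theta$ have $Q\succ0$, and let $\rho=\Phi\theta-y$. Then $\Pi y=\Phi\theta$ if and only if*

*(K1) $\sum_t\rho_tf(s_t)=0$ for every polynomial $f$ of degree at most two, and*

*(K2) $Z=\sum_t\rho_ta_ta_t^\top$ satisfies $Z\succeq0$ and $Z(R-\epsilon I)=0$.*

*Proof.* The objective $\frac12\|\Phi\theta-y\|_2^2$ is convex. The variables $(Q,q,c)$ are locally unconstrained, and (K1) says that the gradient in them vanishes. The gradient in $R$ is $Z$, and (K2) is the first-order condition on $\{R\succeq\epsilon I\}$. ∎

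The *contrast* of two disjoint groups of items, of sizes $(n_+,n_-)$, is the vector equal to $1/n_+$ on the first group, $-1/n_-$ on the second, and $0$ elsewhere. Take four disjoint groups with $T_0$ items in total, forming two contrasts $\varphi$ and $\psi$. For $h>0$, put
$$\lambda=\|\varphi\|_2^{-2},\qquad g=h+\lambda\|\psi\|_2^2/h .$$

Let $d$ minimize $\|d\|_\alpha$ subject to $\langle\psi,d\rangle=g$, so that $\|d\|_\alpha=g/\|\psi\|_\beta$. By averaging, we take $d$ constant on each group of $\psi$ and zero elsewhere. Its two values differ by $g$, and by minimality zero lies between them. So $\|d\|_\infty\le g$. Define
$$u^*=d+\lambda(\varphi-\psi/h),\qquad\text{so that}\qquad\langle\varphi,u^*\rangle=1,\quad\langle\psi,u^*\rangle=h.\tag{2}$$

**Lemma 7.** *Let $\alpha\ne2$. For an integer $p\ge2$, choose the sizes and $h$ from the table. Then $1/\|\varphi\|_\beta\ge(\kappa_\alpha-o(1))T_0^\tau\|d\|_\alpha$ as $p\to\infty$.*

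| | sizes for $\varphi$ | sizes for $\psi$ | $h$ |
|---|---|---|---|
| $\alpha<2$ | $(2p^2,2p^2)$ | $(1,p)$ | $p$ |
| $2<\alpha<\infty$ | $(1,p)$ | $(2p^2,2p^2)$ | $1/p$ |
| $\alpha=\infty$ | $(1,1)$ | $(p^2,p^2)$ | $1/p$ |

*Proof.* We must bound $\|\psi\|_\beta/(g\|\varphi\|_\beta)$ from below.

Case 1: $\alpha<2$. Here $\|\varphi\|_\beta=(4p^2)^{-\tau}/p$, $\|\psi\|_\beta\ge1$, $g=2p+1$ and $T_0\sim4p^2$.

Case 2: $2<\alpha<\infty$. Here $\|\varphi\|_\beta=(1+p^{1-\beta})^{1/\beta}\to1$, $\|\psi\|_\beta=(4p^2)^\tau/p$, $g\le2/p$ and $T_0\sim4p^2$.

Case 3: $\alpha=\infty$. Here $\|\varphi\|_1=\|\psi\|_1=2$, $g=2/p$ and $T_0\sim2p^2$.

Substituting gives the claim in each case. ∎

*Proof of Theorem 3.* Give the groups of $\varphi$ the state-action pairs $(1,1)$ and $(-1,0)$. Give the groups of $\psi$ the pairs $(h,0)$ and $(-h,0)$. Since $h\ne1$, the map $\Phi$ is a bijection onto the vectors that are constant on each group. Moreover
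$$\langle\varphi,\Phi\theta\rangle=2q+R,\qquad\langle\psi,\Phi\theta\rangle=2hq .$$
Let $\theta^0=(Q^0,\epsilon,-\frac12,0)$ and $y^0=\Phi\theta^0$.

Suppose $Hy=\Phi\theta$ with $\theta\in F$. As $\varphi\in V$, we have $\langle\varphi,y-y^0\rangle=1+R-\epsilon\ge1$. Hence $\mathrm{SUR}\ge1/\|\varphi\|_\beta$, and $\mathrm{OPT}>0$ by Theorem 1.

Now let $\theta=\theta^0+\Phi^{-1}u^*$. By (2), it has $q=0$ and $R=\epsilon$. Choose $Q^0\ge0$ large enough that $Q>0$. For $y=y^0+d$, the residual is $\rho=\lambda(\varphi-\psi/h)$. It satisfies (K1), because $f(h)-f(-h)=h(f(1)-f(-1))$ for quadratic $f$. It satisfies (K2) with $Z=\lambda$. So $\mathrm{OPT}\le\|d\|_\alpha$, and Lemma 7 completes the proof. ∎

## C Proof of Theorem 4

We reduce from the following problem. Given $W\in\mathbb Z^{J\times N}$ with $J\le N$ and entries of absolute value at most $N$, decide whether $W\sigma=0$ for some $\sigma\in\{\pm1\}^N$. Call $W$ *solvable* if so.

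This problem is NP-hard. Exact Cover [13] asks whether $Ez=\mathbf 1$ has a $0/1$ solution, for a $0/1$ matrix $E$. This holds exactly when $[E\mid E\mathbf 1-2\cdot\mathbf 1]$ is solvable. Appending zero columns gives the size conditions and makes $N$ larger than any given constant. In this appendix, $O(\cdot)$ hides absolute constants.

**The data.** Let $n=m=N+1$, with basis $e_0,\dots,e_N$. The index $i$ always ranges over $1,\dots,N$. View the rows $w_l$ of $W$, and the vector $\sigma$, as having zeroth coordinate $0$.

Take four groups, a rational $h\in[1/T,T]$ and the associated $\varphi,\psi,\lambda,g,d,u^*$ from Appendix B. Take an integer $M\ge T^{10}$. The number of items $T$ will not depend on $M$. Put
$$s_*=h\Big(e_0+M^{-6}\sum_ie_i\Big).$$
The *probes* are the $1+J+N$ vectors $M^2e_0$, $M^2w_l$ and $M^{-2}e_i$. The *spare states* are the vectors $e_j+e_l$ with $0\le j<l\le N$ and $(j,l)\ne(0,1)$. For $N\ge4$ we can assign to each probe $x$ its own spare state $s_x$. The items form the following *blocks*.

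| Block | Items $(s,a)$ | Contrast |
|---|---|---|
| $e_0$ | groups of $(e_0,0)$ and $(-e_0,0)$ | $\varphi$ |
| $s_*$ | groups of $(s_*,0)$ and $(-s_*,0)$ | $\psi$ |
| each $e_i$ | $(e_i,Me_i)$ and $(-e_i,0)$ | $\chi_i$ |
| each $s_x$ | $(s_x,e_0+x)$ and $(s_x,e_0-x)$ | $\xi_x$ |
| each other spare state $s$ | $(s,0)$ | |
| $0$ | $(0,0)$, and $(0,M^{-3}(e_i+e_j))$ for $1\le i\le j\le N$ | |

We have $N^2\le T=T_0+O(N^2)$. Also $\lambda\le T$, $g\le3T^2$ and $\|u^*\|_\infty\le5T^2$. For every $\theta$,
$$
\begin{aligned}
\langle\varphi,\Phi\theta\rangle&=2q_0,&\langle\psi,\Phi\theta\rangle&=2h\Big(q_0+M^{-6}\sum_iq_i\Big),\\
\langle\chi_i,\Phi\theta\rangle&=2q_i+M^2R_{ii},&\langle\xi_x,\Phi\theta\rangle&=4e_0^\top Rx.
\end{aligned}\tag{3}
$$
Let $y^0=\Phi\theta^0$, where
$$Q^0=M^{17}I,\qquad R^0=\epsilon I+e_0e_0^\top,\qquad q^0=-\tfrac12e_0+\tfrac{M^2}2\sum_ie_i,\qquad c^0=0 .$$
Finally, put $\omega=\varphi-\psi/h+M^{-6}\sum_i\chi_i$.

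The first lemma describes the freedom provided by $(Q,q,c)$.

**Lemma 8.**

*(a) By changing only $(Q,c)$, one can add an arbitrary constant to $\Phi\theta$ on each block.*

*(b) A vector $\rho$ satisfies (K1) if and only if there is $\mu\in\mathbb R$ such that, for every state, $\rho$ and $\mu\omega$ have the same sum over the items with that state.*

*(c) $\Phi$ is injective. If $\|\Phi\theta-y^0\|_\infty\le T^4$, then $Q\succ0$.*

*Proof.* (a) The even function $\frac12s^\top Qs+c$ is constant on each block. Its values at $0$, the $e_j$ and the spare states correspond bijectively to $c$ and the entries of $Q$ other than $Q_{01}$. Its value at $s_*$ involves $Q_{01}$ with coefficient $h^2M^{-6}\neq0$.

(b) Write $\rho(s)$ for the sum of $\rho$ over the items with state $s$. By (a), condition (K1) for even $f$ says that $\rho$ sums to zero on each block. Given this, (K1) for linear $f$ says that $\sum_{j=0}^N\rho(e_j)e_j+\rho(s_*)s_*=0$. With $\mu=\rho(e_0)$, this means $\rho(s_*)=-\mu/h$ and $\rho(e_i)=\mu M^{-6}$.

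(c) Suppose $\|\Phi\theta\|_\infty\le1$. Block $0$ gives $R_{ij}=O(M^6)$ for $i,j\ge1$, and the probes give $R_{0j}=O(M^2)$ for all $j$. Every action has $\ell_1$ norm at most $2TM^2$. So $\frac12s^\top Qs+q^\top s+c=O(T^2M^{10})$ at every state in the data.

The states $0$, $\pm e_j$ and the spare states now bound $c$, the entries of $q$, and all entries of $Q$ except $Q_{01}$ by $O(T^2M^{10})$. The states $\pm s_*$ give $Q_{01}=O(T^4M^{16})$. All parameters are bounded, so $\Phi$ is injective, and $\|Q\|_{\rm op}=O(T^5M^{16})$.

By scaling, $\|\Phi(\theta-\theta^0)\|_\infty\le T^4$ implies $\|Q-Q^0\|_{\rm op}=O(T^9M^{16})$. This is less than $M^{17}$ for large $N$. ∎

The next lemma is the core of the reduction.

**Lemma 9.** *Let $y^1=y^0+d$.*

*(a) If $W$ is solvable, some successful $y$ has $\|y-y^1\|_1\le1/M$.*

*(b) If $W$ is not solvable, every successful $y$ with $\|y-y^0\|_2\le T^4$ has $\langle\varphi,y-y^0\rangle\ge1-1/M$.*

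*(c) In either case, $\|Hy^1-\Pi y^1+\lambda(\varphi-\psi/h)\|_1\le1/M$.*

*Proof.* (a) Let $W\sigma=0$ and $z=e_0+\sigma$. Take $q=0$ and $R=\epsilon I+zz^\top$, and write $u=\Phi\theta-y^0$. By (3),
$$\langle\varphi,u\rangle=1,\quad\langle\psi,u\rangle=h(1-NM^{-4}),\quad\langle\chi_i,u\rangle=0,\quad\langle\xi_x,u\rangle=4\sigma^\top x .$$
The last quantity is $0$ for the probes $M^2e_0$ and $M^2w_l$, and is $\pm4M^{-2}$ for the others. On block $0$, the entries of $u$ differ by at most $4M^{-6}$. By (2) and Lemma 8(a), we can therefore choose $(Q,c)$ so that $\|u-u^*\|_\infty=O(M^{-2})$. Lemma 8(c) gives $Q\succ0$, so $\theta\in F$.

Define
$$\rho=\lambda\omega-\tfrac12\lambda M^{-2}\sum_i\sigma_i\,\xi_{M^{-2}e_i}+\tfrac14\lambda NM^{-6}\,\xi_{M^2e_0}.$$
It satisfies (K1) by Lemma 8(b). Each $\xi_x$ contributes $2(e_0x^\top+xe_0^\top)$ to $Z$, so
$$Z=\lambda M^{-4}\sum_i(e_i-\sigma_ie_0)(e_i-\sigma_ie_0)^\top .$$
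Thus $Z\succeq0$ and $Zz=0$, which gives (K2). So $y=\Phi\theta-\rho$ is successful. Finally,
$$y-y^1=(u-u^*)-\big(\rho-\lambda(\varphi-\psi/h)\big)$$
has entries $O(TM^{-2})$, so its $\ell_1$ norm is at most $1/M$.

(b) Let $\Pi y=\Phi\theta$ with $q=0$. Put $u=\Pi y-y^0$, $\rho=\Pi y-y$ and $P=R-\epsilon I$. Since $y^0\in\Phi\Theta$, both $\|u\|_2$ and $\|\rho\|_2$ are at most $T^4$. So $Q\succ0$, and (K1) and (K2) hold.

By (3), $\langle\chi_i,u\rangle=M^2(P_{ii}-1)$. For the probes $M^2e_0$ and $M^2w_l$, the values of $\langle\xi_x,u\rangle$ are $4M^2(P_{00}-1)$ and $4M^2e_0^\top Pw_l$. With $\eta=2T^4M^{-2}$, it follows that
$$|P_{jj}-1|\le\eta\quad(0\le j\le N),\qquad|e_0^\top Pw_l|\le\eta\quad(1\le l\le J).\tag{4}$$

We claim that $\operatorname{rank}P\ge2$. Otherwise $P=zz^\top$ for some $z$. Let $\sigma_i$ be the sign of $z_i$. By (4), $|z_i-\sigma_i|\le\eta$ and $|z_0|\ge\frac12$, and hence $|w_l^\top z|\le2\eta$. Then $|w_l^\top\sigma|\le(2+N^2)\eta<1$. As $w_l^\top\sigma$ is an integer, $W\sigma=0$, a contradiction.

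Since $ZP=0$, we get $\operatorname{rank}Z\le N-1$. So the principal submatrix $Z'$ on the indices $1,\dots,N$ is singular.

Take $\mu$ from Lemma 8(b). The two residuals in a probe block are opposite, so these blocks contribute nothing to $Z'$. The item $(e_i,Me_i)$ has residual $\mu M^{-6}$. The only other nonzero actions are in block $0$. Therefore
$$\|Z'-\mu M^{-4}I\|_{\rm op}\le4M^{-6}\|\rho\|_1\le4T^5M^{-6}.$$
Singularity of $Z'$ forces $|\mu|\le4T^5M^{-2}$. Since $\langle\varphi,u\rangle=1$ and $\langle\varphi,\rho\rangle=\mu\|\varphi\|_2^2$, we conclude
$$\langle\varphi,y-y^0\rangle=\langle\varphi,u-\rho\rangle\ge1-8T^5M^{-2}\ge1-1/M.$$

(c) By (2), (3) and Lemma 8(a), there is $\theta^1$ with $R^1=R^0$, $q^1=q^0+\frac12e_0$ and $\Phi\theta^1=y^0+u^*$. It has $Q^1\succ0$ by Lemma 8(c). The residual $\lambda\omega$ satisfies (K1), and satisfies (K2) with $Z=\lambda M^{-4}\sum_ie_ie_i^\top$. So $\Pi(\Phi\theta^1-\lambda\omega)=y^0+u^*$. As $\Phi\theta^1-\lambda\omega=y^1-\lambda M^{-6}\sum_i\chi_i$ and $\Pi$ is non-expansive,
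$$\|\Pi y^1-y^0-u^*\|_2=O(T^2M^{-6}).$$

Next take $q'=\frac{gM^6}{2h}e_1$ and $R'=-\frac{gM^4}he_1e_1^\top$. By (3), $\langle\psi,\Phi\theta'\rangle=g$ and all the other contrasts vanish. Choose $(Q',c')$ so that $\Phi\theta'=d$ outside block $0$ and at the item $(0,0)$. The remaining entries of $\Phi\theta'$ have absolute value at most $4gM^{-2}/h=O(T^3M^{-2})$. Hence
$$\|Hy^1-y^1\|_2=\|Hd-d\|_2\le\|\Phi\theta'-d\|_2=O(T^4M^{-2}).$$
The two displays, together with $d-u^*=-\lambda(\varphi-\psi/h)$ and $M\ge T^{10}$, give (c). ∎

*Proof of Theorem 4(i).* We may assume $\zeta<\kappa_\alpha$. Use the sizes and $h$ of Lemma 7 with $p=N^2$, and let $M=T^{10}$. The clean losses are $y^0$. The instance is noiseless, all its numbers have numerators and denominators polynomial in $N$, and $T=(1+o(1))T_0$.

If $W$ is solvable, Lemma 9(a) gives $\mathrm{OPT}\le\|d\|_\alpha+1/M$. This is $(1+o(1))\|d\|_\alpha$, because $\|d\|_\alpha\ge g/2\ge1/(2T)$. By Lemma 7, the supposed estimator returns
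$$v\le(1-\zeta/\kappa_\alpha+o(1))/\|\varphi\|_\beta.$$

Suppose $W$ is not solvable. A successful $y$ with $\|y-y^0\|_2>T^4$ costs more than $T\ge1/\|\varphi\|_\beta$. Any other successful $y$ costs at least $(1-1/M)/\|\varphi\|_\beta$, by Lemma 9(b) and Hölder's inequality. So $v\ge(1-o(1))/\|\varphi\|_\beta$. For large $N$, the value $v$ decides solvability. ∎

*Proof of Theorem 4(ii).* We may assume $\zeta<1$. Let all four groups have size one, and let $h=N$ and $M=2^{T^{b+1}}$. Then $\lambda=\frac12$, and we take $d=g\psi/2$. The clean losses are now $y^1$, and the input has polynomial length. Write $v_0=1/\|\varphi\|_\beta=\frac12\|\varphi\|_\alpha\in[\frac12,1]$. By Lemma 9(c),
$$\nu\le(1+1/N)v_0+1/M.$$

If $W$ is solvable, then $\mathrm{OPT}\le1/M$. The supposed estimator therefore returns $v\le(1-\zeta+o(1))v_0$.

Suppose $W$ is not solvable, and let $y$ be successful with $\|y-y^1\|_\alpha\le1$. Then $\|y-y^0\|_2\le T^4$. As $d\perp\varphi$, Lemma 9(b) gives $\langle\varphi,y-y^1\rangle\ge1-1/M$. Hence $v\ge\mathrm{OPT}\ge(1-1/M)v_0$. Again $v$ decides solvability. ∎

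## D Proof of Theorem 5

We use two published facts, in which $C$ is an absolute constant.

**Fact A** ([14, Theorem 5.45]). If a $T\times D$ matrix has independent rows $f_t$ with $\mathbb Ef_tf_t^\top=I$, then its singular values $\varsigma_j$ satisfy
$$\mathbb E\max_j|\varsigma_j-\sqrt T|\le C\big(\mathbb E\max_t\|f_t\|_2^2\cdot\log\min(T,D)\big)^{1/2}.$$

**Fact B** ([15, Chapter 6]). If $Y$ is a polynomial of degree at most two in standard Gaussians and $\mathbb EY^2=1$, then $\Pr(|Y|>z)\le Ce^{-z/C}$ for all $z>0$.

All estimates below hold with probability tending to one. Their constants may depend on $\epsilon$.

**Coordinates.** Replace $c$ by $\bar c=c+\frac12\operatorname{tr}Q+\operatorname{tr}R$. Give the parameters the inner product
$$\langle\theta,\theta'\rangle=\mathbb E[L_\theta L_{\theta'}]=\tfrac12\operatorname{tr}(QQ')+2\operatorname{tr}(RR')+q^\top q'+\bar c\,\bar c'.$$
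Then $L_\theta(s_t,a_t)=\langle\theta,f_t\rangle$, where
$$f_t=\big(s_ts_t^\top-I,\ \tfrac12(a_ta_t^\top-I),\ s_t,\ 1\big),\qquad\mathbb E\,f_t\otimes f_t=I.$$
Since $\log T\le n$, chi-square tails give $\max_t\|f_t\|=O(n)$ and $\mathbb E\max_t\|f_t\|^2=O(n^2)$. Let $\Sigma=\frac1T\sum_tf_t\otimes f_t$ and $\Sigma_t=\Sigma-\frac1Tf_t\otimes f_t$. Fact A, Markov's inequality and $T\ge n^2\log^2n$ give
$$\|\Sigma-I\|=o(1),\qquad\max_t\|\Sigma_t-I\|=o(1).$$
In particular, $\Phi$ is injective.

**Part (i).** If $w=\Phi\theta$ has $\|w\|_2=1$, then $\|\theta\|=O(T^{-1/2})$. So $\|w\|_\infty=O(n/\sqrt T)$, while $\|w\|_1\le\sqrt T$. Thus $\Lambda=O(n)$, and Theorem 1 applies.

**The attack.** Lower the loss of item $0$ by $T/n$. For a positive definite operator $S$, define
$$\Delta(S)=\arg\min_{\theta^0+\Delta\in\Theta}\ \tfrac12\langle\Delta,S\Delta\rangle+\langle\Delta,f_0\rangle/n .$$
The learner obtains $\theta^\dagger=\theta^0+\Delta(\Sigma)$. Let the target be its policy. This target is forced by one change of cost $T/n$, so it remains to prove $\mathrm{SUR}=\Omega(T/\log T)$.

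Adding the first-order inequalities for $S$ and $S'$ shows that, when $S\succeq I/2$,
$$\|\Delta(S)-\Delta(S')\|\le2\|(S-S')\Delta(S')\|.\tag{5}$$
Also $\|\Delta(I)\|\le\|f_0\|/n=O(1)$. Hence $\Delta(\Sigma)$ and all the $\Delta(\Sigma_t)$ are within $o(1)$ of $\Delta(I)$.

Let $x_1,x_2$ be the normalized projections of $s_0$ onto the range and the kernel of $Q^0$. Put $x_\pm=(x_1\pm x_2)/\sqrt2$. Then
$$s_0/\sqrt n=x_++o(1),\qquad\|a_0\|_2^2=(1+o(1))n,\qquad a_0^\top x_\pm=o(\sqrt n).$$
The point $\theta^0+\Delta(I)$ is the projection of $\theta^0-f_0/n$ onto $\Theta$. This projection clips the eigenvalues of $Q$ and $R$ separately. Since $\epsilon<\frac12$, nothing is clipped in $R$. Writing $(\cdot)_+$ for the positive part, we get in Frobenius norm
$$Q^\dagger=(Q^0-x_+x_+^\top)_++o(1),\qquad R^\dagger=I-\frac{a_0a_0^\top}{2n}+o(1).$$

On the invariant plane spanned by $x_1$ and $x_2$, the matrix $Y=Q^0-x_+x_+^\top$ satisfies $Y^2=I/2$. So $Y_+=\frac12(Y+I/\sqrt2)$ on that plane. As $x_-^\top Yx_-=\frac12$, we obtain
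$$x_-^\top Q^\dagger x_-=\frac{1+\sqrt2}4+o(1),\qquad(R^\dagger)^{-1}x_-=x_-+o(1).\tag{6}$$

**Linear constraints on $F$.** Almost surely $\hat A=\hat B=I$. Then (1) gives $\gamma X(I+K)=-RK$ and $Q=X+RK$. The matrix $I+K=(R+\gamma X)^{-1}R$ is invertible. So
$$R^{-1}Q=K-\gamma^{-1}K(I+K)^{-1}$$
depends only on $K$. Every $\theta\in F$ therefore satisfies $Q=RG$, where $G=(R^\dagger)^{-1}Q^\dagger$.

Define $\ell_\pm$ by $\langle\ell_\pm,\theta\rangle=x_\pm^\top(Q-RG)x_\pm$. Both functionals vanish on $F$. Both have norm $O(1)$, since $\|G\|_{\rm op}=O(1)$. By (6),
$$\langle\ell_-,\theta^0\rangle=-\frac{\sqrt2-1}4+o(1),\qquad\langle\ell_+,\theta^0\rangle=O(1).\tag{7}$$

**The influence of each item.** Put $\iota_\pm(t)=\langle\ell_\pm,\Sigma^{-1}f_t\rangle$. For item $0$,
$$\iota_\pm(0)=\langle\ell_\pm,f_0\rangle+o(n)=(x_\pm^\top s_0)^2+o(n).$$
Thus $\iota_+(0)=(1+o(1))n$ and $\iota_-(0)=o(n)$.

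For $t\ge1$, define $\ell_\pm^{(t)}$ like $\ell_\pm$, with $\theta^0+\Delta(\Sigma_t)$ in place of $\theta^\dagger$. The vectors $\Delta(\Sigma_t)$ and $\Sigma_t^{-1}\ell^{(t)}_\pm$ are independent of $f_t$ and have norm $O(1)$. (Set them to zero if $\Sigma_t$ is singular.) Fact B and a union bound give, simultaneously for all $t\ge1$,
$$|\langle\Delta(\Sigma_t),f_t\rangle|=O(\log T),\qquad|\langle\ell_\pm^{(t)},\Sigma_t^{-1}f_t\rangle|=O(\log T).$$

By (5), $\|\Delta(\Sigma)-\Delta(\Sigma_t)\|=O(n\log T/T)$. The map $(Q,R)\mapsto R^{-1}Q$ is Lipschitz in operator norm where $R\succeq\epsilon I$ and $\|Q\|_{\rm op}=O(1)$. Hence $\|\ell_\pm-\ell_\pm^{(t)}\|=O(n\log T/T)$. By the Sherman–Morrison formula, $\Sigma^{-1}f_t$ is $\Sigma_t^{-1}f_t$ times a number in $(0,1]$. Therefore
$$|\iota_\pm(t)|\le O(\log T)+O(n^2\log T/T)=O(\log T)\qquad(t\ge1).$$

**Part (ii).** Let $\ell=\ell_--\frac{\iota_-(0)}{\iota_+(0)}\ell_+$, and note that the coefficient of $\ell_+$ is $o(1)$. This functional vanishes on $F$. We have $\langle\ell,\Sigma^{-1}f_0\rangle=0$, and $|\langle\ell,\Sigma^{-1}f_t\rangle|=O(\log T)$ for $t\ge1$. By (7), $|\langle\ell,\theta^0\rangle|\ge\frac1{10}$ for large $n$.

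Let $y^0+\delta$ be feasible for the surrogate. Its unconstrained fit $\theta^0+\frac1T\sum_t\delta_t\Sigma^{-1}f_t$ lies in $F$. Applying $\ell$ gives
$$\frac1{10}\le\frac1T\sum_t|\delta_t|\,\big|\langle\ell,\Sigma^{-1}f_t\rangle\big|\le\frac{O(\log T)}T\,\|\delta\|_1 .$$
Hence $\mathrm{SUR}=\Omega(T/\log T)$, which is $\Omega(n/\log T)$ times the cost $T/n$. ∎
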